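# Assumption-free $(\beta,\varpi)$-stability for cross-validation and the role of the number of folds

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Hong and Fisher bound the average test error of $K$-fold cross-validation by the average training error, a Rademacher complexity and a deviation term. Their theorem needs independent data and Orlicz-norm conditions, and its failure probability is a Chebyshev bound containing an unknown autocorrelation between rounds. We prove an exponential bound that needs only a random split. For every data set, model class and loss, with probability at least $1-e^{-x}$, the gap between the two averages is at most $1+C\sqrt{x/K}+Cx/K$ times the empirical Rademacher complexity at the fold size. No range, variance, Orlicz norm or mixing coefficient appears. We also determine, up to absolute constants in the exponent, the worst-case probability that the uniform gap exceeds $1+t$ times its mean, for all $K\ge2$ and $t>0$. The exponent has order $Kt^2$ for $t\le1$, $Kt\log(1+t)$ for $1\le t\le\sqrt K$, and $t^2\log^2K$ for $t\ge K$, with an explicit transition in between.

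## 1. Introduction

Cross-validation averages $K$ comparisons between a test error and a training error. Averaging should make the result more stable, but the rounds share their data, and a few extreme losses can dominate any one round. We ask how much stability averaging provides when nothing is known about the data.

Let $z_1,\dots,z_n$ be the data, with $n=Km$ and $K\ge2$. Let $\Lambda$ be a model class and $Q(b,z)$ a real-valued loss. For $A\subseteq[n]=\{1,\dots,n\}$, write $\mathcal R_A(b)=|A|^{-1}\sum_{i\in A}Q(b,z_i)$. The folds $I_1,\dots,I_K$ partition $[n]$ into sets of size $m$.

**Definition 1 (Round-wise stability).** Put
$$U_q=\sup_{b\in\Lambda}\big|\mathcal R_{I_q}(b)-\mathcal R_{I_q^c}(b)\big|,\qquad \bar U=\frac1K\sum_{q=1}^KU_q .$$
The class is *round-wise $(\beta,\varpi)$-stable* if $\Pr\{\bar U>\beta\}\le\varpi$.

This adapts the average stability of Xu, Hong and Fisher (2017). Their statement uses the same model in every round, in which case both averages equal $\mathcal R_{[n]}(b)$. Their proof bounds $\bar U$, which allows a different fitted model in each round. We therefore study $\bar U$.

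### 1.1 Earlier bounds

**Definition 2 (Complexities at the fold size).** Let $I$ be a uniform $m$-subset of $[n]$, and let $\epsilon_i$ be independent uniform signs. With the data held fixed, define
$$\widehat{\mathrm{RC}}_m=\frac2m\,\mathbb E\sup_{b}\Big|\sum_{i\in I}\epsilon_iQ(b,z_i)\Big|,\qquad D=\mathbb E\sup_b\big|\mathcal R_I(b)-\mathcal R_{I^c}(b)\big|.$$
Let $\widehat{\mathrm{RC}}{}^\circ_m$ be the first quantity computed from the centred losses $Q(b,z_i)-\mathcal R_{[n]}(b)$.

For i.i.d. data, the expectation of $\widehat{\mathrm{RC}}_m$ is the Rademacher complexity $\mathrm{RC}_m$ of the loss class (Bartlett and Mendelson, 2002). The quantity $D$ is the two-sided permutational Rademacher complexity of Tolstikhin, Zhivotovskiy and Blanchard (2015).

The main theorem of Xu et al. (2017), the *convoluted Rademacher-bound*, gives $\bar U\le\mathrm{RC}_m+\mathrm{RC}_{n-m}+\varsigma$, where $\varsigma$ is the deviation term of a single round. It assumes i.i.d. data, a finite Orlicz norm and the interchange of a supremum with an expectation. Its failure probability decays like $\varsigma^{-2}$ and contains a factor $1+2V_K$, where $V_K$ measures the autocorrelation of the $U_q$ and is left unbounded. The later version (Xu et al., 2020) has the same form.

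Transductive learning supplies exponential bounds over a random split (El-Yaniv and Pechyony, 2009; Tolstikhin et al., 2014, 2015). The closest result to ours is the Bernstein inequality for suprema of permutation sums of Polaczyk (2023, Proposition 4.1), which can be applied to $\bar U$. These bounds measure deviations through the range of the loss or a variance. Section 2.3 gives an example in which this yields no gain from averaging.

A different line of work compares the cross-validated error of a given algorithm with its population risk, for i.i.d. data (Kearns and Ron, 1999; Cornec, 2010; Nachum, Urbanke and Weinberger, 2025, 2026). It uses the independence of a fold from its training set, and its bounds can be smaller than any bound on the uniform gap $\bar U$. It does not control that gap, and it does not cover arbitrary data.

### 1.2 Summary of the main ideas

Define
$$J_K(t)=\begin{cases}Kt\log(1+t),&0<t\le\sqrt K,\\[4pt] \dfrac{Kt\,\log^2(1+\sqrt K)}{\log(1+K/t)},&t\ge\sqrt K.\end{cases}$$
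Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We prove that, for all $K\ge2$ and $t>0$,
$$c\,e^{-CJ_K(t)}\ \le\ \sup\Pr\{\bar U\ge(1+t)D\}\ \le\ e^{-cJ_K(t)}. \tag{1}$$
The supremum runs over all sample sizes, data sets, classes and losses with $0<D<\infty$. This is an analogue for random partitions of the Khintchine–Kahane inequality, with the optimal dependence on the number of parts.

Three observations drive the proof.

1. Every observation lands in some fold. The $K$ most extreme observations are therefore already paid for by the mean $D$.
2. Exchanging two observations can lower $\bar U$ only by an amount controlled by the smaller of the two fold discrepancies, however extreme the observations are.
3. A class cannot contain many models with large centred losses on large disjoint sets unless its complexity is large. This determines the far tail.

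The entropy argument follows Boucheron, Lugosi and Massart (2013) and Polaczyk (2023). Separating the largest summands and iterating a tail bound are ideas of Hoffmann-Jørgensen (1974).

Section 2 proves (1) and discusses the number of folds. Section 3 treats sampled data, both dependent and i.i.d. The appendix states the cited inequalities (F1)–(F5) and proves two auxiliary lemmas.

## 2. Convoluted Rademacher-bounds for the cross-validated test error in arbitrary data

### 2.1 Notation and assumptions

In this section the data are fixed. There is one assumption.

**A.** The ordered partition $(I_1,\dots,I_K)$ is uniformly distributed.

Under A we have $\mathbb E\bar U=D$. If $D=0$ then $\bar U=0$, and if $D=\infty$ there is nothing to bound. We assume $0<D<\infty$.

Let $\mathcal F\subset\mathbb R^n$ be the closure of the set of vectors $\pm\big(Q(b,z_i)-\mathcal R_{[n]}(b)\big)_{i\le n}$, $b\in\Lambda$. This set is symmetric, and each of its elements has coordinate sum zero. It is compact, because $D<\infty$ and the indicators of $m$-subsets span $\mathbb R^n$. Write
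$$f(A)=\sum_{i\in A}f_i,\qquad a(A)=\max_{f\in\mathcal F}f(A),\qquad S=\sum_{q=1}^Ka(I_q),\qquad \alpha=\mathbb E\,a(I).$$
Since $f(I_q^c)=-f(I_q)$,
$$\bar U=\frac S{n-m},\qquad D=\frac{K\alpha}{n-m}.$$
Further, set $h(A)=\mathbb E_\epsilon\max_{f}\sum_{i\in A}\epsilon_if_i$ and $F_i=\max_f|f_i|$. For $\tau>0$, define the excess and the truncated variance by
$$L(\tau)=\sum_{i=1}^n(F_i-\tau)_+,\qquad w(\tau)=K\,\mathbb E\max_f\sum_{i\in I}\min(f_i^2,\tau^2).$$
Each index lies in $I$ with probability $1/K$, so
$$\sum_{i=1}^n\min(f_i^2,\tau^2)\le w(\tau)\quad\text{for every }f\in\mathcal F. \tag{2}$$

### 2.2 Convoluted Rademacher-bounds for the average test error

We first show that the mean of one round controls every parameter needed later. Part (i) is close to Theorem 2 of Tolstikhin et al. (2015), which treats two equal halves.

**Theorem 3 (One-round bounds).**

(i) $\frac14\widehat{\mathrm{RC}}{}^\circ_m\le D\le\min\{\widehat{\mathrm{RC}}_m,\widehat{\mathrm{RC}}{}^\circ_m\}$, and $\mathbb E\,h(I)\le3\alpha$.

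(ii) $L(5\alpha)\le5K\alpha$.

(iii) $w(\tau)\le K(18\alpha^2+4\tau^2)$ for every $\tau>0$.

**Proof.** (i) Let $I'$ be a uniform $m$-subset of $I^c$. Jensen's inequality gives $D\le\mathbb E\sup_b|\mathcal R_I(b)-\mathcal R_{I'}(b)|$. List both sets in random order. Exchanging their $k$th elements preserves the joint law, so each difference of $k$th losses may be multiplied by an independent sign. The triangle inequality then gives $D\le\widehat{\mathrm{RC}}_m$. Centring the losses does not change $D$, so also $D\le\widehat{\mathrm{RC}}{}^\circ_m$.

For the converse, let the signs divide $I$ into $I^+$ and $I^-$. Given $I^+$, of size $l$, the set $I^-$ is a uniform $(m-l)$-subset of its complement. Hence
$$\mathbb E[f(I)\mid I^+]=\frac{n-m}{n-l}\,f(I^+).$$
The set $I$ is independent of $l$, so Jensen's inequality gives $\mathbb E[a(I^+)\mid l]\le\frac{n-l}{n-m}\alpha$. In the same way, $\mathbb E[a(I^-)\mid l]\le\frac{n-m+l}{n-m}\alpha$. Adding,
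$$\mathbb E\,h(I)\le\frac{2K-1}{K-1}\,\alpha\le3\alpha,\qquad \widehat{\mathrm{RC}}{}^\circ_m=\frac2m\,\mathbb E\,h(I)\le\frac{2(2K-1)}K\,D\le4D .$$

(ii) Let $N(s)$ be the number of indices with $F_i>s$. The set $I$ misses all of them with probability at most $(1-1/K)^{N(s)}$. Also $h(I)\ge\max_{i\in I}F_i$. Therefore
$$3\alpha\ge\mathbb E\max_{i\in I}F_i\ge\frac{1-e^{-1}}K\int_0^\infty\min\{N(s),K\}\,ds .$$
The integral is thus less than $5K\alpha$. This forces $N(5\alpha)<K$, and so $L(5\alpha)=\int_{5\alpha}^\infty N(s)\,ds\le5K\alpha$.

(iii) Let $Z=\max_f\big(\sum_{i\in I_1}\min(f_i^2,\tau^2)\big)^{1/2}$. Khintchine's inequality (F4) and part (i) give $\mathbb EZ\le3\sqrt2\,\alpha$.

Suppose $Z>0$, and let $c_i\le\tau^2$ be the summands at a maximiser. An exchange that removes $i$ from $I_1$ lowers $Z$ by at most $Z-\sqrt{Z^2-c_i}\le c_i/Z$. Each $i$ belongs to at most $2n$ ordered pairs, and $\sum_ic_i^2/Z^2\le\tau^2$. By (F1), $\operatorname{var}Z\le4\tau^2$. The claim follows from $w(\tau)=K\,\mathbb EZ^2$. ∎

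The next lemma combines the rounds. When $L(\tau)=0$ it is a Talagrand-type inequality of the kind studied by Polaczyk (2023). Its new feature is the factor $1/K$ with which the excess enters.

**Lemma 4.** Fix $\tau>0$. Put $L=L(\tau)$, $w=w(\tau)$ and $C_0=10^4$, and let $v\ge w+L(\mathbb ES+L)/K$. Then $\operatorname{var}S\le2C_0v$, and for all $u>0$,
$$\Pr\{S\ge\mathbb ES+u\}\le\exp\Big(-\frac1{4C_0}\max\Big\{\frac u\tau\log\Big(1+\frac{\tau u}v\Big),\ \frac{u^2}{Kv}\Big\}\Big). \tag{3}$$

**Proof.** *1. One exchange.* Write $a_q=a(I_q)$ and choose $f^q\in\mathcal F$ with $f^q(I_q)=a_q$. Put $T_q(i)=\min(|f_i^q|,\tau)$ and $e_i=(F_i-\tau)_+$. Exchange $i\in I_q$ with $j\in I_r$, where $q\ne r$. Call the new folds $I_q'$ and $I_r'$, and let $\Delta_{ij}$ be the decrease in $S$.

Evaluating the old maximisers on the new folds gives
$$\Delta_{ij}\le f_i^q-f_j^q+f_j^r-f_i^r\le T_q(i)+T_q(j)+T_r(i)+T_r(j)+2e_i+2e_j .$$
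The union of the two folds does not change, and $\mathcal F$ is symmetric. Hence
$$a(I_q')+a(I_r')\ge a(I_q\cup I_r)\ge|a_q-a_r|,$$
which gives $\Delta_{ij}\le2\min(a_q,a_r)$. Using the first bound when $e_i\le a_r$ and $e_j\le a_q$, and the second otherwise, we obtain
$$(\Delta_{ij})_+\le T_q(i)+T_q(j)+T_r(i)+T_r(j)+2\min(e_i,a_r)+2\min(e_j,a_q). \tag{4}$$
This also holds when $q=r$, since then $\Delta_{ij}=0$.

*2. All exchanges.* Fix $\lambda>0$ and let $\psi(s)=\min(s,s^2)$. Define
$$y(A)=\max_f\sum_{i\in A}\psi\big(\lambda\min(|f_i|,\tau)\big),\qquad Y=\sum_qy(I_q).$$
Let $q(i)$ be the fold containing $i$. Then
$$\frac1n\sum_{i,j}\psi\big(\lambda T_{q(i)}(i)\big)\le Y,\qquad \frac1n\sum_{i,j}\psi\big(\lambda T_{q(i)}(j)\big)\le y([n])\le Y .$$
Since $\min(e,a)^2\le ea$ and $\sum_ja_{q(j)}=mS$,
$$\frac1n\sum_{i,j}\psi\big(2\lambda\min(e_i,a_{q(j)})\big)\le\min\Big\{\frac{4\lambda^2LS}K,\ 2\lambda L\Big\}.$$
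The function $\sqrt\psi$ is concave and vanishes at zero, so it is subadditive. Thus $\psi(s_1+\dots+s_6)\le6\sum_k\psi(s_k)$, and (4) yields
$$\frac1n\sum_{i,j}\psi\big(\lambda(\Delta_{ij})_+\big)\le24Y+\min\Big\{\frac{48\lambda^2LS}K,\ 24\lambda L\Big\}. \tag{5}$$

*3. A differential inequality.* Put
$$G(\lambda)=\log\mathbb Ee^{\lambda S},\qquad H(\lambda)=G(\lambda)/\lambda,\qquad \gamma(\lambda)=\min(e^{96\lambda\tau},K).$$
The summands of $y$ lie in $[0,\lambda\tau]$, and $\mathbb EY\le\lambda^2w$. Lemma 12 therefore gives $\log\mathbb Ee^{48Y}\le288\lambda^2w\gamma(\lambda)$. By (F2),
$$\mathbb E[24Ye^{\lambda S}]\le\tfrac12\operatorname{Ent}(e^{\lambda S})+144\lambda^2w\gamma(\lambda)\,\mathbb Ee^{\lambda S}.$$
Insert this and (5) into (F1). Since $\operatorname{Ent}(e^{\lambda S})=\lambda^2H'(\lambda)\,\mathbb Ee^{\lambda S}$, the result is
$$H'(\lambda)\le288w\gamma(\lambda)+\min\Big\{\frac{96L}K\,G'(\lambda),\ \frac{48L}\lambda\Big\}.$$

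*4. Integration.* We have $H(0+)=\mathbb ES\le H(\lambda)$, and $\gamma\ge1$ is nondecreasing. Let $\lambda_0=K/(192L)$, with $\lambda_0=\infty$ if $L=0$. For $\lambda\le\lambda_0$, integrating with the first term of the minimum gives
$$H(\lambda)-\mathbb ES\le288\lambda w\gamma(\lambda)+\frac{96L\lambda}K\,H(\lambda).$$
Here $96L\lambda/K\le\frac12$, so $H(\lambda)-\mathbb ES\le\lambda\big(576w\gamma(\lambda)+192L\,\mathbb ES/K\big)$. For $\lambda>\lambda_0$, the second term gives $H'(\lambda)\le288w\gamma(\lambda)+9216L^2/K$. Together, these show that for all $\lambda>0$,
$$\log\mathbb Ee^{\lambda(S-\mathbb ES)}\le C_0\lambda^2v\gamma(\lambda).$$

Letting $\lambda\to0$ proves the variance bound. For (3), put $s=\log(1+\tau u/v)$ and take either $\lambda=s/(2C_0\tau)$ or $\lambda=u/(2C_0Kv)$. Both choices satisfy $C_0\lambda v\gamma(\lambda)\le u/2$; for the first, use $se^{s/2}\le e^s-1$. Markov's inequality then bounds the probability by $e^{-\lambda u/2}$. ∎

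Theorem 3 and Lemma 4 already give a Poisson-type tail. For very large deviations the true tail is lighter, because the centred losses can be clipped at a much lower level at little cost.

**Lemma 5.** Suppose $\alpha=1$, $K\ge256$ and $t\ge\sqrt K$. Put $\tau=68\log(1+K/t)/\log K$. Then $\tau\le68$ and $t\tau\ge34\sqrt K$. For every partition $A_1,\dots,A_K$ of $[n]$ and all $f^1,\dots,f^K\in\mathcal F$,
$$\sum_{q=1}^K\sum_{i\in A_q}(|f_i^q|-\tau)_+\le138Kt .$$

**Proof.** The bounds on $\tau$ hold because $1+K/t\le K$ and $t\log(1+K/t)$ increases with $t$. For $i\in A_q$, put $g_i=\min(|f_i^q|,5)$. Theorem 3(ii) gives $L(5)\le5K\le Kt$, so it suffices to show that $\sum_i(g_i-\tau)_+\le137Kt$.

*1. Independent sums.* Let $B$ contain each index independently with probability $1/K$. The sums $X_q=\sum_{i\in A_q\cap B}\epsilon_ig_i$ are independent. Put $M_{qr}=\sum_{i\in A_r\cap B}\epsilon_if_i^q$, and let $\eta_1,\dots,\eta_K$ be further independent signs. Then
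$$\mathbb E\max_q|X_q|\le\mathbb E\max_q|M_{qq}|\le\mathbb E\max_q\Big|\sum_r\eta_rM_{qr}\Big|\le\mathbb E\,h(B)\le6 .$$
The first inequality is contraction (F4). The second is Jensen's inequality in $\eta$. The third holds because the products $\eta_r\epsilon_i$, $i\in A_r$, are again independent uniform signs. The last follows from Lemma 11 and Theorem 3(i).

Let $p_q=\Pr\{|X_q|>12\}$. Markov's inequality and independence give $\prod_q(1-p_q)\ge\frac12$, so $\sum_qp_q<1$.

*2. Indices with $p_q>K^{-1/2}$.* There are at most $\sqrt K$ of these. For each of them, (2) and Theorem 3(iii) give $\sum_{i\in A_q}g_i^2\le118K$. Since $(g-\tau)_+\le g^2/(4\tau)$, their total contribution is at most $30K^{3/2}/\tau\le Kt$.

*3. The other indices.* By symmetry, any subsum of $X_q$ exceeds $12$ with probability at most $2\Pr\{X_q>12\}\le K^{-1/2}$. By Lévy's inequality (F4), the maximum of its partial sums exceeds $12$ with probability at most $2K^{-1/2}$.

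Follow the partial sums of $X_q$, and restart whenever the increase since the last restart exceeds $12$. Each such increase is at most $17$. Independence of the summands gives $\Pr\{X_q>17k\}\le(2K^{-1/2})^k$ for $k\ge1$. With $\theta=(\log K)/68$, it follows that
$$\prod_{i\in A_q}\Big(1+\frac{\cosh(\theta g_i)-1}K\Big)=\mathbb Ee^{\theta X_q}\le\sum_{k\ge0}K^{(k+1)/4}(2K^{-1/2})^k\le2K^{1/4}\le\sqrt K .$$
We have $\cosh(\theta g_i)\le K$, and $\log(1+s)\ge s/2$ on $[0,1]$. Hence $\sum_{i\in A_q}(\cosh(\theta g_i)-1)\le K\log K$.

Finally, $\theta\tau=\log(1+K/t)$, so convexity gives
$$\cosh(\theta g)-1\ge\theta(g-\tau)_+\sinh(\theta\tau)\ge\theta(g-\tau)_+\frac K{2t}.$$
Thus $\sum_{i\in A_q}(g_i-\tau)_+\le136t$. Summing over these $q$ and adding step 2 completes the proof. ∎

**Theorem 6 (Convoluted Rademacher-bound for arbitrary data).** Under A, for every data set, model class and loss with $0<D<\infty$, and every $t>0$,
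$$\Pr\{\bar U\ge(1+t)D\}\le e^{-cJ_K(t)},\qquad \operatorname{var}\bar U\le\frac{CD^2}K. \tag{6}$$
Moreover, for every $x>0$, with probability at least $1-e^{-x}$ we have $\bar U\le(1+C\sqrt{x/K}+Cx/K)D$. On this event, simultaneously for all $b_1,\dots,b_K\in\Lambda$,
$$\frac1K\sum_{q=1}^K\mathcal R_{I_q}(b_q)\le\frac1K\sum_{q=1}^K\mathcal R_{I_q^c}(b_q)+\Big(1+C\sqrt{\frac xK}+\frac{Cx}K\Big)\widehat{\mathrm{RC}}_{n/K}. \tag{7}$$

**Proof.** Rescale so that $\alpha=1$. Then $\bar U/D=S/K$. We use repeatedly that $\log(1+\delta s)\ge\delta\log(1+s)$ for $0<\delta\le1$.

*1. Moderate deviations.* By Theorem 3, Lemma 4 applies with $\tau=5$ and $v=118K+30K=148K$. It gives the variance bound and, for all $t>0$,
$$\Pr\{S\ge(1+t)K\}\le\exp\big(-c\max\{Kt\log(1+t),\,t^2\}\big). \tag{8}$$
Since $t\log(1+t)\ge\min(t,t^2)\log2$, this proves the statement at confidence $1-e^{-x}$. Inequality (7) then follows from Theorem 3(i).

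The function $J_K(t)/t^2$ is continuous, nonincreasing and at most $K$. So $J_K(t)\le256t^2$ if $K<256$, and $J_K(t)\le278^2Kt\log(1+t)$ if $t\le278\sqrt K$. In both cases (8) implies the tail bound in (6). Also $J_K(278t)\le278^2J_K(t)$, so it remains to prove
$$\Pr\{S\ge278Kt\}\le e^{-cJ_K(t)}\qquad(K\ge256,\ t\ge\sqrt K). \tag{9}$$

*2. Large deviations.* Take $\tau$ from Lemma 5, and let $\chi$ be the projection of $\mathbb R$ onto $[-\tau,\tau]$. For $f\in\mathcal F$, put
$$\bar\chi_f=\frac1n\sum_i\chi(f_i),\qquad f_i'=\chi(f_i)-\bar\chi_f .$$
The vectors $f'$ form a compact symmetric set with zero coordinate sums. We mark the quantities built from this set by primes.

We have $|f_i-\chi(f_i)|=(|f_i|-\tau)_+$ and $\sum_if_i=0$. Lemma 5 with all $f^q=f$ therefore gives $n|\bar\chi_f|\le138Kt$. Applying the lemma again, to the folds and their maximisers, shows that for every split
$$S\le S'+276Kt .$$
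Theorem 3(i) for the losses $\chi(f_i)$, followed by contraction (F4), gives
$$\mathbb ES'\le2K\,\mathbb E\max_f\sum_{i\in I}\epsilon_i\chi(f_i)\le2K\,\mathbb E\,h(I)\le6K\le Kt .$$
No absolute value is needed here, because $\chi$ is odd and $\mathcal F$ is symmetric.

Next, $L'(2\tau)=0$. By (2), $n\bar\chi_f^2\le\sum_i\chi(f_i)^2\le w(\tau)$, so $w'(2\tau)\le4w(\tau)$. This is at most $CK$, by Theorem 3(iii) and $\tau\le68$. Apply Lemma 4 to $S'$ at level $2\tau$, with $u=Kt$ and $v=CK$. Since $t\tau\ge34\sqrt K$,
$$\Pr\{S'\ge2Kt\}\le\exp\Big(-c\,\frac{Kt}\tau\log(1+\sqrt K)\Big)\le e^{-cJ_K(t)} .$$
This proves (9). ∎

Compared with the bound of Xu et al., (7) has no autocorrelation term, no tail parameter and no training-set complexity. A constant multiple of the empirical complexity is a valid bound with probability $1-e^{-K}$, however the data were generated.

### 2.3 Optimality and the choice of the number of folds

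**Theorem 7 (Matching lower bound).** For every $K\ge2$ and $t>0$, there are a data set and a finite class with losses in $\{0,1\}$ such that $D>0$ and
$$\Pr\{\bar U\ge(1+t)D\}\ge c\,e^{-CJ_K(t)} .$$

**Proof.** *1. The case $t\ge1$.* Set
$$N=\min\{K,\lceil t^2\rceil+1\},\qquad \theta=\log\Big(1+\frac N{12t}\Big),\qquad m=\Big\lceil\frac{12t\log(2N)}\theta\Big\rceil .$$
Write $K=k_1+\dots+k_N$ with positive integers that differ by at most one. Give colour $j$ to $k_jm$ observations. The proportions $p_j=k_j/K$ satisfy $p_j\le\min(2/N,2/3)$. Model $j$ has loss one on colour $j$ and zero elsewhere.

If $X_j$ counts colour $j$ in $I$, then $a(I)=\max_j|X_j-mp_j|$. By (F5) and $e^\theta-1-\theta\le\theta(e^\theta-1)/2$,
$$\log\mathbb Ee^{\pm\theta(X_j-mp_j)}\le mp_j(e^\theta-1-\theta)\le\frac{\theta m}{12t}.$$
Bounding the maximum of the $2N$ exponentials by their sum gives
$$\alpha\le\frac{\log(2N)}\theta+\frac m{12t}\le\frac m{6t}.$$
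If every fold has a single colour, then $S\ge Km/3\ge2tK\alpha\ge(1+t)\mathbb ES$. Generate the split by cutting a random ordering of the data into blocks. All feasible colour sequences are equally likely, so this event has probability at least $N^{-n}$.

Since $\frac1{12}\log(1+N/t)\le\theta\le\log(2N)$,
$$n\log N\le\frac{CKt\log^2N}{\log(1+N/t)} .$$
If $t\le\sqrt K$, then $t^2\le N\le(1+t)^2$. If $t\ge\sqrt K$, then $N=K\le(1+\sqrt K)^2$. In both cases the right side is at most $CJ_K(t)$.

*2. The case $t<1$.* Take one model, with loss one on half of the data and zero on the other half, and let $m\to\infty$ through even values. By the central limit theorem for sampling without replacement, $2S/\sqrt m$ converges in law to $W=\sum_q|g_q-\bar g|$, where $g$ is a standard Gaussian vector in $\mathbb R^K$ and $\bar g$ is its coordinate mean. The second moments are bounded, so the means converge too. As $W$ has a continuous law, it suffices to bound from below the probability of $E=\{W\ge(1+t)\mathbb EW\}$.

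We have $\mathbb EW=\sqrt{2K(K-1)/\pi}$. The Gaussian Poincaré inequality gives $\operatorname{var}W\le K$. The median $M$ of $W$ is therefore within $\sqrt K$ of $\mathbb EW$. It is also positive for every $K$, so $\mathbb EW/M\le1+C/\sqrt K$.

Put $s=\max\{1,(1+t)\mathbb EW/M\}$. Under the law of $sg$, the set $E$ has probability at least $\frac12$. The relative entropy of that law with respect to the law of $g$ is
$$\frac K2(s^2-1-2\log s)\le K(s-1)^2\le C(1+Kt^2).$$
By data processing, this entropy is at least $\frac12\log(1/\Pr E)-\log2$. Hence $\Pr E\ge ce^{-CKt^2}$, and $Kt^2\le J_K(t)/\log2$. ∎

Theorems 6 and 7 prove (1). The lower bound is also attained by the actual gap of an empirical risk minimiser. In either construction, use the models with losses $(1+f_i)/2$, $f\in\mathcal F$. All of them have full-sample risk $\frac12$. A minimiser of the training error then maximises the test error, so its gap in round $q$ equals $U_q$.

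A simple example shows what averaging contributes. Take one model with losses $(1,-1,0,\dots,0)$.

- In one round, $U_1/D$ equals $1/\alpha$ with probability $\alpha\le2/K$. So a single round attains equality in Markov's inequality.
- Polaczyk's bound for $\Pr\{S\ge\mathbb ES+u\}$ is here $\exp(-\min\{u/32,u^2/256\})$. Since $\mathbb ES\le2$, it does not tend to zero at a fixed relative deviation as $K$ grows, whereas (6) does so exponentially.
- We have $S=0$ with probability $(m-1)/(n-1)$, which tends to $1/K$ as $m\to\infty$, and $S=2$ otherwise. So the variance bound in (6) has the right order, and the lower tail cannot be exponentially small in $K$.

Let $\beta_K(\varpi)$ be the smallest $\beta$ for which $\Lambda$ is round-wise $(\beta,\varpi)$-stable with $K$ folds.

**Corollary 8.** For $e^{-K}\le\varpi\le\frac12$,
$$\Big|\frac{\beta_K(\varpi)}D-1\Big|\le C\sqrt{\frac{\log(1/\varpi)}K}.$$
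If $K$ is even, then $\beta_2(\varpi)\le2\beta_K(\varpi)$ for every $\varpi\in(0,1)$.

**Proof.** Theorem 6 gives the upper estimate. For the lower one, $\beta_K(\varpi)$ is at least a median of $\bar U$, and every median is at least $D-\sqrt{\operatorname{var}\bar U}$. For the last claim, merge the $K$ folds into two halves. This produces a uniform two-fold split and cannot increase $S$, while $n-m$ shrinks by a factor of at most two. ∎

Thus two folds give a nearly smallest stability threshold among even $K$. More folds make the gap more reproducible relative to its mean. To keep $\bar U$ below $(1+\delta)D$ with probability $1-\varpi$, for $\delta\le1$, it suffices to take $K$ of order $\delta^{-2}\log(1/\varpi)$. For small $\varpi$, Theorem 7 shows that this order is necessary in the worst case.

## 3. Convoluted Rademacher-bounds for the cross-validated test error in sampled data

Now let the data be random and independent of the split, and assume that the suprema are measurable.

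**Corollary 9 (Non-i.i.d. data).** Under A, for every joint law of $(z_1,\dots,z_n)$, inequality (7) holds with probability at least $1-e^{-x}$.

**Proof.** Condition on the data and apply Theorem 6. ∎

Xu et al. (2017) close by proposing exponential concentration for dependent data without a second moment as their next problem. Corollary 9 provides it for random folds and the empirical complexity, without stationarity, mixing or any moment. It also covers the random assignment of equal time blocks to folds, by treating each block as one observation. It does not cover a fixed chronological split.

For a direct comparison with their i.i.d. theorem, we also record a bound with the population complexity. Its proof is a standard symmetrisation argument; compare Kontorovich (2014) and Maurer and Pontil (2021). Let $\mathcal R(b)$ be the population risk and put $\rho_q=\sup_b|\mathcal R_{I_q}(b)-\mathcal R(b)|$. Write $\|\rho\|_{\Psi_\nu}=\inf\{s>0:\mathbb E\exp((\rho/s)^\nu)\le2\}$.

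**Theorem 10 (I.i.d. data).** For i.i.d. data and $x>0$, with probability at least $1-e^{-x}$ we have $\bar U\le\mathrm{RC}_{n/K}+\varsigma$. Here $\varsigma$ may be any one of
$$4\|\rho_1\|_{\Psi_2}\sqrt{\frac{2x}K},\qquad 4\|\rho_1\|_{\Psi_1}\Big(2\sqrt{\frac xK}+\frac xK\Big),\qquad \frac{4\|\rho_1\|_p\,e^{x/p}}{K^{1-1/p}}\quad(1<p\le2).$$

**Proof.** We may assume $\mathbb E\rho_1<\infty$ and fix the partition. Theorem 3(i) gives $\mathbb E\bar U\le\mathrm{RC}_m$.

Take an independent copy of the sample, marked by primes. Replacing fold $q$ by its copy changes $\bar U$ by at most $d_q=2(\rho_q+\rho_q')/K$. Exchange each fold with its copy according to an independent sign $\epsilon_q$. This preserves the law of $\bar U-\bar U'$. Given both samples, that difference is an odd function of the signs. Its martingale increments are $\epsilon_q\xi_q$, with $\xi_q$ predictable and $|\xi_q|\le d_q$.

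For convex $\Phi$, the quantity $\mathbb E\Phi(u+\epsilon s)$ is nondecreasing in $|s|$. So we may replace $\xi_q$ by $d_q$, working from $q=K$ down to $q=1$. With Jensen's inequality, this gives
$$\mathbb E\Phi(\bar U-\mathbb E\bar U)\le\mathbb E\Phi\Big(\sum_q\epsilon_qd_q\Big)\le\mathbb E\Phi\Big(\frac4K\sum_q\epsilon_q\rho_q\Big).$$
The last sum has independent terms.

If $\|\rho_1\|_{\Psi_2}=1$, then $\mathbb E\rho_1^{2k}\le k!$, so $\log\mathbb Ee^{\lambda\epsilon_1\rho_1}\le\lambda^2/2$. If $\|\rho_1\|_{\Psi_1}=1$, then $\mathbb E\rho_1^k\le k!$, so $\log\mathbb Ee^{\lambda\epsilon_1\rho_1}\le\lambda^2/(1-\lambda)$ for $0<\lambda<1$. Chernoff's bound gives the first two values of $\varsigma$. The third follows from $\mathbb E|\sum_q\epsilon_q\rho_q|^p\le K\,\mathbb E\rho_1^p$ and Markov's inequality. ∎

For example, at $\varsigma=s\|\rho_1\|_{\Psi_1}$, the failure probability $12(1+2V_K)/(Ks^2)$ of Xu et al. becomes $\exp(-cK\min\{s,s^2\})$, and the term $\mathrm{RC}_{n-m}$ disappears.

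## 4. Conclusion

A random split alone makes the uniform gap between average test and training error concentrate on the scale of its mean. The worst-case upper tail depends only on the number of folds, and (1) identifies its exponent at every deviation level. Heavy tails and dependence affect the value of the empirical complexity, but not the confidence with which it bounds the gap.

The absolute constants in Theorem 6 are large, so the theorem describes rates and is not yet a numerical certificate for five or ten folds. Sharp constants, and an analogue for chronological folds under mixing, are left open.

## Appendix A. Supplementary material for the proofs

We use the following published results. Write $\operatorname{Ent}(X)=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$ and $\psi(s)=\min(s,s^2)$.

**(F1)** Let $Z$ be a function of the uniform split, and let $Z^{ij}$ be its value after $i$ and $j$ are exchanged. With sums over ordered pairs,
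$$\operatorname{Ent}(e^Z)\le\frac1n\sum_{i,j}\mathbb E\big[e^Z\psi\big((Z-Z^{ij})_+\big)\big],\qquad \operatorname{var}Z\le\frac2n\sum_{i,j}\mathbb E(Z-Z^{ij})_+^2 .$$
The first is the modified log-Sobolev inequality for random transpositions (Gao and Quastel, 2003; Bobkov and Tetali, 2006), normalised as in Polaczyk (2023, Section 2), combined with $s(1-e^{-s})\le\psi(s)$. The second follows by applying it to $\lambda Z$ and letting $\lambda\to0$.

**(F2)** For $X>0$, $\mathbb E[XV]\le\operatorname{Ent}(X)+\mathbb EX\,\log\mathbb Ee^V$ (Boucheron et al., 2013, Chapter 4).

**(F3)** Let $\delta_i$ be independent Bernoulli variables, $\mathcal C\subset[0,M]^n$, and $Z=\sup_{u\in\mathcal C}\sum_i\delta_iu_i$. Then $\log\mathbb Ee^{\theta Z}\le M^{-1}(e^{\theta M}-1)\,\mathbb EZ$ for $\theta\ge0$. This is the self-bounding inequality (Boucheron et al., 2013, Theorem 6.12).

**(F4)** Khintchine's inequality states that $\|u\|_2\le\sqrt2\,\mathbb E|\sum_i\epsilon_iu_i|$ (Szarek, 1976). The contraction principle states that $\mathbb E\sup_{u\in T}\sum_i\epsilon_i\phi_i(u_i)\le\mathbb E\sup_{u\in T}\sum_i\epsilon_iu_i$ for bounded $T$ and 1-Lipschitz $\phi_i$. Lévy's inequality states that the partial sums $W_1,\dots,W_N$ of independent symmetric variables satisfy $\Pr\{\max_kW_k>s\}\le2\Pr\{W_N>s\}$. See Ledoux and Talagrand (1991).

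**(F5)** The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). If a binomial variable has an integer mean, that mean is a median (Jogdeo and Samuels, 1968).

**Lemma 11.** Let $\varphi$ be a nondecreasing subadditive set function with $\varphi(\emptyset)=0$. If $B$ contains each index independently with probability $p$, then $\mathbb E\varphi(B)\le(1+pK)\,\mathbb E\varphi(I)$.

**Proof.** Given $|B|$, divide $B$ at random into $\lceil|B|/m\rceil$ pieces of prescribed sizes at most $m$. Each piece is uniform given its size, so its expected value under $\varphi$ is at most $\mathbb E\varphi(I)$. Finally, $\mathbb E\lceil|B|/m\rceil\le1+pK$. ∎

The function $h$ satisfies these hypotheses, by Jensen's inequality and the triangle inequality.

**Lemma 12.** Let $\mathcal C\subset[0,M]^n$, $y(A)=\sup_{u\in\mathcal C}\sum_{i\in A}u_i$, and $Y=\sum_qy(I_q)$. Under A, for $\theta\ge0$,
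$$\log\mathbb Ee^{\theta Y}\le6\theta\min(e^{2\theta M},K)\,\mathbb EY .$$

**Proof.** Every split satisfies $y([n])\le Y\le Ky([n])$. Hence $Y\le K\,\mathbb EY$, which gives the bound with $K$.

Let $B$ contain each index independently with probability $2/K$. By (F3) and Lemma 11,
$$\Gamma:=\log\mathbb Ee^{2\theta y(B)}\le6\theta e^{2\theta M}\,\mathbb E\,y(I).$$
Fix $q\le\lceil K/2\rceil$ and condition on $I_1,\dots,I_{q-1}$. Then $I_q$ is a uniform $m$-subset of a set $R$ with $|R|\ge n/2$. Let $B_0$ contain each element of $R$ independently with probability $m/|R|\le2/K$. By (F5), $|B_0|\ge m$ with probability at least $\frac12$. On that event, a uniform $m$-subset of $B_0$ has the conditional law of $I_q$.

The set function $e^{2\theta y}-1$ is nonnegative and nondecreasing, and $B_0$ can be coupled inside $B$. Therefore
$$\mathbb E\big[e^{2\theta y(I_q)}\mid I_1,\dots,I_{q-1}\big]\le1+2(e^\Gamma-1)\le e^{2\Gamma}.$$
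By iteration and exchangeability, the sum of $y$ over any $k\le\lceil K/2\rceil$ folds has moment generating function at most $e^{2k\Gamma}$ at $2\theta$. Divide the folds into two such groups. The Cauchy–Schwarz inequality gives $\log\mathbb Ee^{\theta Y}\le K\Gamma\le6\theta e^{2\theta M}\,\mathbb EY$. ∎
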